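# Constraint Order and the Complexity of the Distributed Simplex Algorithm for Multi-Agent Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask whether the running time of the Distributed Simplex algorithm depends on the order in which the constraints of an assignment problem are listed. The order enters only through lexicographic tie-breaking, yet we show that it decides between polynomial and exponential time. Let the constraints of $N$ agents and $N$ tasks be listed in alternating groups of $\ell$, starting with agents. Then the worst-case number of synchronous rounds on the complete communication graph lies between $(\ell+1)^{cN/\ell-1}$ and $(\ell+1)^{c'N/\ell}$, for absolute constants $c,c'>0$. On this graph the worst case is also exponential in $N$ for almost all orders that start with an agent. The lower bounds use integer costs of size $\mathcal O(N^2)$. Multiplied by the diameter, the upper bound holds on every fixed strongly connected network.

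*Key words:* Distributed Simplex, Multi-Agent Task Assignment, Lexicographic Rule, Worst-Case Complexity.

## 1 Introduction

The Distributed Simplex algorithm of Bürger, Notarstefano, Bullo and Allgöwer [4] solves a linear program whose columns are spread over a network. Each agent stores one basis and repeatedly re-optimizes over its own columns and the bases of its neighbors. The algorithm is closely related to Constraints Consensus [14], and its main application is the multi-agent assignment problem. Finite convergence is proved in [4], while the speed of convergence is studied there by simulation. For comparison, a distributed Hungarian method is known to need $\mathcal O(N^3)$ rounds [5].

Assignment problems are highly degenerate. The algorithm handles this with the lexicographic ratio test [8], [12], which reads the equality constraints in a fixed order. The agents have to agree on this order, but any order is correct, and the choice looks like a matter of notation. We ask whether it affects the running time.

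The contributions of this paper are as follows. First, we bound the completion time, for every order and every network with bounded flooding time, in terms of the runs of agent and task constraints in the order. The bound is polynomial when all agents are listed first, as in the problem statement of [4]. As main contribution, we then prove a lower bound on the complete graph. For alternating groups of length $\ell$ it matches the upper bound up to constants in the exponent. In particular, there are problems that are solved in $\mathcal O(N^4\log N)$ rounds when the agents are listed first, but on which no agent finds an optimal assignment for $2^{\Omega(N)}$ rounds when agents and tasks alternate. To our knowledge, no superpolynomial lower bound for the algorithm has been published, and the role of the order has not been studied.

We briefly relate these results to the centralized theory. Strongly feasible trees [3], [6] lead to polynomial simplex methods for the assignment problem [1], [11], [15], and on such trees suitable entering rules prevent stalling [7]. Orlin [15] identified them as an instance of the lexicographic rule and analyzed Dantzig's rule on them. Our upper bound adapts his approach (see also [13]) and uses cost rounding in the spirit of [9]. Exponential pivot sequences are known for network flows [16], and for round-robin pivoting on linear programs derived from Markov decision processes [2]. These examples do not cover the Distributed Simplex algorithm, which examines every column in every round and solves each local problem exactly. We overcome this with long paths that are rebuilt one arc per round and repeatedly destroyed. This device is inspired by Friedmann's deceleration lanes [10].

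The paper is organized as follows. Section 2 fixes the set-up and Section 3 proves the upper bound. Section 4 constructs an exponentially long run of a centralized pivoting process with delays. Section 5 shows that the Distributed Simplex algorithm reproduces this run. Section 6 applies both bounds to periodic and random orders.

## 2 Distributed Assignment Set-Up

We consider $N\ge2$ agents and $N$ tasks, joined by a connected bipartite graph with edge set $E_a$ that has a perfect matching. The assignment problem is

$$
\min_{x\ge0}\sum_{(i,\kappa)\in E_a}c_{i\kappa}x_{i\kappa}\quad\text{s.t.}\quad\sum_\kappa x_{i\kappa}=1\ \ \forall i,\qquad\sum_i x_{i\kappa}=1\ \ \forall\kappa. \tag{1}
$$

Agent $i$ *owns* the set $\mathbb P^{[i]}$ of columns belonging to its edges. One equation is redundant, and we delete that of one task, called the *root task*.

**Definition 2.1 (Constraint Order)** *A constraint order $\sigma$ is a listing of the remaining $2N-1$ rows. We write it as a word in the letters $\mathsf A$ (agent row) and $\mathsf T$ (task row). A block is a maximal run of equal letters.* □

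**The algorithm:** Each row has an artificial unit column of sufficiently large cost $M$. These columns form the initial basis of every agent. A basis $\mathbb B$ is *lex-feasible* if it is feasible for the right-hand side $\mathbf 1+(\varepsilon,\varepsilon^2,\dots)^T$, indexed according to $\sigma$, for small $\varepsilon>0$. Ties in the costs are broken by adding distinct powers of a small $\delta>0$.

If a column set $\mathbb G$ contains a lex-feasible basis, the perturbed problem restricted to $\mathbb G$ has a unique optimal basis $\mathrm{Basis}(\mathbb G)$. It is reached by improving pivots from every lex-feasible basis in $\mathbb G$. In round $t$, agent $i$ computes

$$
\mathbb B^{[i]}(t)=\mathrm{Basis}\Big(\mathbb P^{[i]}\cup\mathbb B^{[i]}(t-1)\cup\bigcup_{j\in\mathcal N_I(i,t)}\mathbb B^{[j]}(t-1)\Big), \tag{2}
$$

where $\mathcal N_I(i,t)$ is its set of in-neighbors.

**The network:** A possibly time-varying network has *flooding time* $D$ if, starting at any round, information can travel from any agent to any other within $D$ rounds. For a fixed strongly connected digraph we can take $D$ to be the diameter. By [4, Theorem 5.1], all agents reach a common final basis $\mathbb B^*$, which gives an optimal assignment. The round in which this happens is the *completion time*.

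## 3 An Upper Bound for Every Constraint Order

Let $\sigma$ have blocks of lengths $n_1,\dots,n_k$, and put $W=\prod_{j<k}(1+n_j)$.

**Theorem 3.1 (Upper Bound)** *For every assignment problem and every network with flooding time $D$, the completion time is $\mathcal O(D\,W N^3\log N)$.*

If all agents are listed first, then $W=N+1$ and the bound is $\mathcal O(DN^4\log N)$.

We use standard facts on network matrices. View each column as an edge, with an artificial column joining its row to the root task. Then bases are spanning trees, and all tableau entries lie in $\{0,\pm1\}$. Up to sign, each row of an inverse basis matrix equals $+1$ on the agents of a nonempty set $S$, $-1$ on the tasks of $S$, and $0$ elsewhere.

Let $\varepsilon_k=0$ and $\varepsilon_j=\prod_{j<i<k}(1+n_i)$ for $j<k$. Let $\hat b$ have the entry $W+\varepsilon_j$ in each row of block $j$.

**Lemma 3.2 (Integer Perturbation)** *A basis is lex-feasible if and only if it is feasible for $\hat b$. In that case its basic variables for $\hat b$ are at least $1$ and sum to at most $2NW$.*

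**PROOF.** By telescoping, $\sum_in_i\varepsilon_i=W-1$, and $\sum_{i>j}n_i\varepsilon_i=\varepsilon_j-1$ for $j<k$. Consider a basic variable and its set $S$. If $S$ has unequal numbers of agents and tasks, this imbalance determines the sign of the variable under both perturbations. Otherwise $S$ meets at least two blocks, and the first of them determines the sign in both cases. For $\hat b$ the variable is therefore a nonzero integer with the lexicographic sign. Finally, the entries of $\hat b$ sum to less than $2NW$. □

**PROOF of Theorem 3.1.** Let $n\le N^2+2N$ be the number of columns, including the artificial ones, and let $\tilde c$ be the perturbed cost vector. The trajectory depends on $\tilde c$ only through the signs of $z^T\tilde c$ for nonzero $z\in\{0,\pm1\}^n$, and none of these products vanishes. The polyhedron defined by $z^Tc\ge1$ for all such $z$ with $z^T\tilde c>0$ is nonempty and contains no line. By Cramer's rule, it has a vertex whose entries are at most $n!$ in absolute value. We replace $\tilde c$ by this vertex, which leaves the trajectory unchanged.

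Let $\Phi(\mathbb B)$ be the cost of $\mathbb B$ for the right-hand side $\hat b$. By Lemma 3.2, a pivot with reduced cost $-\gamma\le-1$ lowers $\Phi$ by at least $\gamma$. It changes every reduced cost by at most $\gamma$. Hence, if $\mathbb B'$ is reached from $\mathbb B$ by improving pivots, every column $e$ satisfies

$$
|\bar c_e(\mathbb B')-\bar c_e(\mathbb B)|\le\Phi(\mathbb B)-\Phi(\mathbb B'). \tag{3}
$$

By (2), every basis of round $t+D$ is reached in this way from every basis of round $t$.

Let $g(t)=\min_i\Phi(\mathbb B^{[i]}(t))-\Phi(\mathbb B^*)$, with the minimum attained at $\mathbb B$. We have $g(t)=-\sum_{e\in\mathbb B^*}\bar c_e(\mathbb B)x_e^*$, where $x^*$ is the solution of $\mathbb B^*$ for $\hat b$. So some $e\in\mathbb B^*$ has $\bar c_e(\mathbb B)\le-g(t)/(2NW)$.

In round $t+D$, some agent has a basis $\mathbb B'$ with $\bar c_e(\mathbb B')\ge0$. If $e$ is an original column, its owner does. If $e$ is artificial, then some basis still contains it, because an artificial column that has left all bases never returns. Thus (3) gives

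$$
g(t+D)\le\Big(1-\frac1{2NW}\Big)g(t).
$$

Since $g(0)\le4NW\,n!$ and $W\le2^{2N}$, we have $g<1$ after $\mathcal O(DWN^3\log N)$ rounds. Every pivot gains at least $1$, so some agent then holds $\mathbb B^*$. All agents hold it $D$ rounds later. □

## 4 Centralized Pivoting with Delays

### 4.1 Price Networks and Timed Runs

A *price network* has a list of nodes in order of priority. Each node is a *max node* or a *min node*, and we use the same symbol for a node and its price. An arc $e=(x,y)$ with cost $c_e$ stands for the inequality $x\le y+c_e$. Its *tail* is $x$ and its *slack* is $y+c_e-x$. The first node $o$ has price $0$, so bounds by constants are also arcs. The *optimal prices* for a set of arcs are obtained by maximizing or minimizing the prices one after the other, in order of priority.

A spanning tree rooted at $o$ determines prices by making its arcs tight. We call it *lex-feasible* if each arc bounds the highest-priority node of the subtree below it from above, when that node is a max node, and from below otherwise. The prices of such a tree are optimal for every arc set that contains the tree and that they satisfy. Indeed, for supplies $\pm\varepsilon^{j}$ at the $j$-th node the tree carries a positive flow, so complementary slackness applies.

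Now let the costs be integers, and give each arc a *delay* $d_e\in\mathbb Z_{\ge1}$. Time is counted in *ticks*. An arc outside the current tree is *pending* if its slack is at most $0$. It *expires* at tick $s$ if it was pending after each of the previous $d_e$ ticks.

**Definition 4.1 (Timed Run)** *A timed run is a sequence of lex-feasible trees $\mathcal T_s$ with the following properties, where $F_s$ is the set of arcs that expire at tick $s$.*

*(R1) $\mathcal T_s\subseteq\mathcal T_{s-1}\cup F_s$, and all other arcs of this union have positive slack under $\mathcal T_s$.*

*(R2) For each node $x$, let $F_s^x$ consist of the arcs of $F_s$ with tail $x$. Removing any one of them from $\mathcal T_{s-1}\cup F_s^x$ changes the optimal prices.* □

### 4.2 A Counter

We first describe the counter abstractly. It consists of *cells*, each of which is *armed* or *disarmed* and has a *patience* $\rho\ge1$. Time is divided into *periods*. An armed cell *fires* in period $t$ if the last signal that it received came in period $t-\rho$. It then becomes disarmed and, in the same period, sends a signal along each outgoing *connection*. An *arming* connection arms its target. An *inhibiting* connection only restarts the wait of its target.

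Fix $h\ge1$ and $w\ge2$. The cells are grouped into *banks*:

- $X_0$ is a single *terminal cell* $z$ with patience $3$.
- $X_j$, for $1\le j\le h$, has $w$ cells with patience $3,5,\dots,2w+1$.
- $Y_j$, for $0\le j\le h$, has $w+1$ cells with patience $1,3,\dots,2w+1$.

For $1\le j\le h$, every cell of $X_j$ arms all cells of $Y_j$ and, if $j<h$, all cells of $X_{j+1}$. For $j<h$, every cell of $Y_{j+1}$ arms all cells of $Y_j$. For all $j$, every cell of $Y_j$ inhibits all cells of $X_j$. In period $0$ an external signal arms $X_0$, $X_1$ and $Y_0$. All other cells start disarmed.

**Lemma 4.2 (Counter)** *The cell $z$ first fires after period $w^h$. Until then, no cell receives two signals in one period, or receives a signal in a period in which it fires.*

**PROOF.** Let $\Sigma_j$ consist of the banks $X_{j+1},\dots,X_h$ and $Y_j,\dots,Y_h$. Its only inputs are the signals from $X_j$, or the external signal if $j=0$. We claim that there is an odd $R_j\ge w^{h-j}$ with the following property. Suppose that $\Sigma_j$ is disarmed, receives an input in period $t$, and receives no other input through period $t+R_j$. Then exactly one cell of $Y_j$ fires in each of the periods $t+1,t+3,\dots,t+R_j$, and afterwards $\Sigma_j$ is disarmed.

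For $j=h$ this holds with $R_h=2w+1$. Let $j<h$ and $R=R_{j+1}$. The first cell of $X_{j+1}$ fires in period $t_1=t+3$. Suppose its $m$-th cell fires in period $t_m$. By induction, $Y_{j+1}$ fires in periods $t_m+1,t_m+3,\dots,t_m+R$. These signals keep restarting the remaining cells of $X_{j+1}$, whose patience exceeds $2$. So, for $m<w$, the next one fires in period $t_{m+1}=t_m+R+2m+3$.

Thus $Y_j$ receives signals in period $t$ and in the periods $t_m+1,t_m+3,\dots,t_m+R$ for $1\le m\le w$. These all have the parity of $t$, and their gaps are at most $2w+2$. After a signal, $Y_j$ fires in every second period for $2w+1$ periods or until the next signal. This proves the claim with $R_j=t_w-t+R+2w+1$, which is odd and at least $wR$.

In this description, each bank receives at most one signal per period, always in periods of one parity, and fires in periods of the other parity. Finally, $z$ is restarted in periods $1,3,\dots,R_0$ and fires in period $R_0+3$. □

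### 4.3 Realization of the Counter by a Timed Run

Each cell other than $z$ gets three max nodes $q,a,b$. Each connection gets one min node $u$. Table I lists the arcs, with primes marking the nodes of the target cell.

| Arc | Inequality | Delay |
|---|---|---|
| S1 | $q\le0$ | $18\rho-11$ |
| S2 | $a\le q$ | 4 |
| S3 | $b\le a$ | 2 |
| caps | $q\le11,\ a\le10,\ b\le9$ | 1 |
| U1 | $u\ge a+3$ | 6 |
| U2 | $u\ge b-5$ | 1 |
| U3 | $u\ge12$ | 7 |
| captures | $q'\le u+2$; if arming, also $a'\le u+1,\ b'\le u$ | 4 |

*Table I: The arcs of a cell and of a connection leaving it.*

When a cell fires, $a$ and $b$ drop one after the other, and each drags $u$ down. The node $u$ then captures the target and lifts it back. While $q'$ is below $0$, the arc S1 of the target is not pending, so its wait restarts.

There is one more min node $u_0$. It has the arc $u_0\ge-5$ with delay $1$ and the *trigger* arc $u_0\ge12$ with delay $3$. It also has capture arcs to all nodes of the cells in $X_0$, $X_1$ and $Y_0$. The terminal cell has only a node $q_z$, with S1, its cap, and the arc $u_0-2\le q_z$ in the role of S2. The inequalities

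$$
12\le u_0\le q_z+2\le2 \tag{4}
$$

form a cycle of negative cost.

The priority list starts with $o,u_0$. The banks $X_1,\dots,X_h,Y_h,\dots,Y_0$ follow in this order. Each contributes first its nodes $a,b$ and then the nodes $u$ of its outgoing connections. All nodes $q$ come last.

The initial tree $\mathcal T_{\rm init}$ consists of the arc $u_0\ge-5$, the capture arcs of $u_0$, all arcs U3, and the arcs S1–S3 of the cells not captured by $u_0$. Only the trigger is pending. A period has ticks $0,\dots,17$, and we let the trigger expire at tick $11$ of period $0$.

**Lemma 4.3 (Realization)** *There is a timed run from $\mathcal T_{\rm init}$ that lasts through period $w^h$.*

**PROOF.** We show that the following holds at the end of each period before $z$ fires.

- An armed cell has its caps in the tree, so $(q,a,b)=(11,10,9)$. Its outgoing nodes $u$ hang by U1 at price $13$.
- A disarmed cell has S1–S3 in the tree, so $(q,a,b)=(0,0,0)$. Its outgoing nodes $u$ hang by U3 at price $12$.
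- The node $u_0$ hangs by the trigger at price $12$.
- The only pending arcs are the arcs S1 of armed cells. Each has been pending since tick $11$ of the period of the cell's last signal.

Given this, S1 expires, at tick $0$, exactly in the periods in which its cell fires. Table II follows a firing cell, one outgoing connection and its target. By Lemma 4.2, the target does not fire and receives no other signal in this period. In period $0$ only the last three rows occur, with the trigger in the role of U3 and $u_0\ge-5$ in the role of U2.

| Tick | Expires (pending since tick) | Leaves the tree | New prices |
|---|---|---|---|
| 0 | S1 | cap of $q$ | $q=0$ |
| 4 | S2 (0) | cap of $a$ | $a=0,\ u=3$ |
| 5 | U2 (4) | U1 | $u=4$ |
| 6 | S3 (4) | cap of $b$ | $b=0,\ u=-5$ |
| 8 | captures, armed target (4) | caps of captured nodes | $q'=-3$; if arming, $a'=-4,\ b'=-5$ |
| 10 | captures, disarmed target, arming (6) | S1–S3 of target | $(q',a',b')=(-3,-4,-5)$ |
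| 10 | capture, disarmed target, inhibiting (6) | U2 | $u=-2$; target unchanged |
| 11 | U3 (4) | U2, or the capture in the previous row | $u=12$; nodes hanging from $u$ rise by $17$ |
| 12 | caps of the lifted nodes (11) | captures | $q'=11,\ a'=10,\ b'=9$, as far as lifted |
| 17 | U1 of a newly armed target (11) | U3 of its connections | its outgoing nodes rise to $13$ |

*Table II: One period of the timed run.*

Each leaving arc has positive slack at the new prices. If the target is captured, its arc S1 has positive slack until tick $11$ and is pending from then on. Substituting the prices into Table I shows that only the following further arcs can become pending. None of them expires.

1. U1 of the connection is pending from tick $6$ to tick $11$. Its delay is $6$.
2. S2 of an armed, inhibited target is pending from tick $8$ to tick $11$. Its delay is $4$.
3. If an armed target is armed again, its outgoing nodes follow $a'$. They move to $-1$, $16$ and $13$ at ticks $8$, $11$ and $12$. Their U3 and capture arcs can be pending from tick $8$ to tick $11$. The delays are $7$ and $4$.
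4. A capture arc from another node of price $12$ to a lifted node is tight from tick $11$ to tick $12$. Its delay is $4$.

This gives (R1) and restores the four properties. For (R2), every expiring arc has negative slack. Arcs that expire together and share a tail are U1, U2 or U3 arcs of different connections, and each is needed to raise its own node $u$.

It remains to check that all trees are lex-feasible. Every node hangs by an arc that bounds it in its own direction. Every min node has the highest priority in its subtree. A node $q$ is a leaf unless S2 is in the tree. Every other subtree of a max node has an $a$ or $b$ of the same cell as its highest-priority node. In the inhibiting case at tick $10$, this uses that the banks $Y_j$ come after the banks $X_j$. □

## 5 The Lower Bound for the Distributed Simplex Algorithm

**Theorem 5.1 (Lower Bound)** *There is an absolute constant $K$ with the following property. Let $h\ge1$, $w\ge2$ and $s=Kw^2$. Suppose that $\sigma$ starts with an agent row and contains $(\mathsf A^s\mathsf T^s)^{Kh}$ as a subsequence. Then there is an assignment problem, with integer costs of absolute value $\mathcal O(N^2)$, for which no agent holds an optimal assignment during the first $w^h$ rounds on the complete communication graph.*

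### 5.1 Instance Definition

We call the network of Section 4.3 the *core*.

**Lanes:** Let $\Lambda=3\max_ed_e$. Replace each core arc $e=(x,y)$ by a *lane* of $L=3d_e-1$ new max nodes $v_1,\dots,v_L$, of lower priority than all core nodes. The lane has the following arcs:

- *chain arcs* $v_1\le y+c_e$ and $v_m\le v_{m-1}$ for $2\le m\le L$;
- the *closing arc* $x\le v_L$;
- *home arcs* $v_m\le x+\eta_m$, where $\eta_m=(L+1-m)/\Lambda\in(0,1)$.

Add a node $r$ of price $0$ and the arc $o\le r$, and treat $o$ as a max node.

**Agents and tasks:** Each node $v$ becomes one agent and one task, joined by a *diagonal* edge of cost $0$. An arc $(x,y)$ becomes an edge of the same cost from agent $x$ to task $y$, so it is owned by its tail. The task of $r$ is the root task. An assignment corresponds to a family of disjoint directed cycles. By (4), the optimal cost is negative.

**Rows:** The earlier of the two rows of a node is its *leading row*. We place the rows so that max nodes have a leading agent row, min nodes have a leading task row, and leading rows appear in order of priority.

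Use the first copy of $\mathsf A^s\mathsf T^s$ for the leading rows of $o$ and $u_0$, with $o$ on the first row of $\sigma$. Use one further copy for the leading rows of each of the $2h+1$ other banks. A bank needs $\mathcal O(w)$ agent rows followed by $\mathcal O(w^2)$ task rows. The core has $\mathcal O(hw^2)$ nodes and its delays sum to $\mathcal O(hw^2)$. Hence $\mathcal O(h)$ more copies suffice for the second rows of these nodes, then for the nodes $q$, and then for the lanes. All this fits if $K$ is large. We place the eight nodes of the trigger lane in a single copy.

One unused agent row goes to $r$. The remaining rows are paired arbitrarily into *padding nodes*. A padding node $v$ gets the arc $v\le o$ if its leading row is an agent row, and $v\ge o$ otherwise. Since $o$ comes first, padding nodes affect no other price. The diagonal edges, the padding arcs and $o\le r$ are the *fixed columns*.

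**Costs:** Let $\mathbb B^0$ be the basis formed by the fixed columns, the chain and closing arcs of the lanes of $\mathcal T_{\rm init}$, the first chain arc of the trigger lane, and the home arcs of all other lane nodes. Under its prices, the second chain arc of the trigger lane has slack below $-17$. Every other arc outside $\mathbb B^0$ has slack at least $1/\Lambda$.

Adding $\pi(y)-\pi(x)$ to the cost of every arc $(x,y)$, where $\pi(r)=0$, shifts the prices and preserves all slacks. Choose $\pi$ so that each arc of the tree $\mathbb B^0$ gets cost $\theta=1/(2N\Lambda)$. The cost of any other arc then differs from its slack by at most $(N-1)\theta$. So the second chain arc of the trigger lane has negative cost, and all remaining arcs cost more than $\theta$. Division by $\theta$ gives integers of absolute value $\mathcal O(N\Lambda)=\mathcal O(N^2)$. The shift matters only while artificial columns are present, so we ignore it outside Lemma 5.4.

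### 5.2 Trajectory Analysis

On the complete graph, agent $i$ computes $\mathrm{Basis}(\mathbb U(t-1)\cup\mathbb P^{[i]})$ in round $t$, where $\mathbb U(t)=\bigcup_j\mathbb B^{[j]}(t)$.

**Lemma 5.2 (Bases and Prices)** *Let $\mathbb G$ contain a lex-feasible basis and all diagonal edges, but no negative cycle. Then the dual solution of $\mathrm{Basis}(\mathbb G)$ is given by the optimal prices of the arcs in $\mathbb G$, where artificial columns act as bounds $v\le M$ or $v\ge-M$. The basis contains only tight columns, and it contains every arc whose removal changes these prices.*

**PROOF.** The dual solution of $\mathrm{Basis}(\mathbb G)$ maximizes the dual objective, and then the dual variables one at a time in the order $\sigma$. The diagonal assignment is optimal within $\mathbb G$. So the optimal dual solutions are the feasible ones in which the two variables of each node $v$ are $p(v)$ for the agent and $-p(v)$ for the task. The leading row of $v$ therefore maximizes or minimizes $p(v)$, as required. Basic columns are tight, and deleting a nonbasic column does not change the optimal basis. □

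A lane is *complete* in $\mathbb G$ if all its chain arcs and its closing arc belong to $\mathbb G$. A path that enters a lane and leaves by a home arc returns to $x$ at positive cost. Hence, when no artificial bound is active, the core prices are the optimal prices of the complete lanes. Each lane node then takes the smallest upper bound available to it. This gives two rules for a lane of an arc $e=(x,y)$.

**(L1)** Suppose $e$ has slack at most $0$, and $\mathbb U$ contains exactly the first $\mu<L$ chain arcs and the home arcs of the later nodes. Then $v_1,\dots,v_\mu$ use their chain arcs, and agent $v_{\mu+1}$ selects its chain arc. Every later agent $v_m$ keeps its home arc, since $\eta_m<\eta_{m-1}$. Thus $\mu$ grows by exactly one, and the closing arc is not tight.

**(L2)** Suppose $e$ has positive slack, which is then at least $1$. Then every available home arc is strictly the best bound for its node, and the closing arc is not tight.

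We say that $\mathbb U$ is in *normal form* for a core tree $\mathcal T$ if it consists of

- the fixed columns and the chain and closing arcs of the lanes of $\mathcal T$,
- for each $e\notin\mathcal T$, the first $\mu_e$ chain arcs and the home arcs of the later nodes, and
- possibly further home arcs.

It *represents* a state of the timed run if, in addition, $\mu_e=0$ for arcs that are not pending, and $\mu_e=3j-1$ for arcs that were pending after exactly the last $j\ge1$ ticks.

**Lemma 5.3 (Simulation)** *If $\mathbb U(t-1)$ represents the state of a timed run before a tick, then $\mathbb U(t+2)$ represents the state after it. No agent has a negative cycle among its columns in rounds $t$, $t+1$ and $t+2$.*

**PROOF.** Let $\mathcal T$ and $\mathcal T'$ be the trees before and after the tick, and let $F$ be the set of expiring arcs. An arc $e\notin\mathcal T$ has $\mu_e=L$ exactly if $e\in F$, and otherwise $\mu_e\le L-3$.

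*Round $t$.* For an agent that is not the tail of an arc in $F$, the complete lanes are those of $\mathcal T$. A tail $x$ also completes the lanes of $F^x$ with its own closing arcs. By (R2) and Lemma 5.2, these arcs enter its basis. It contributes no other new column, since closing arcs of incomplete lanes are not tight. So the complete lanes in $\mathbb U(t)$ are those of $\mathcal T\cup F$. The other pending lanes grow by one by (L1), and the remaining lanes keep only home arcs by (L2).

*Round $t+1$.* Every agent has the complete lanes $\mathcal T\cup F$. By (R1), the core prices are those of $\mathcal T'$. The lanes of $\mathcal T'$ are kept, and all other closing arcs are dropped. Arcs that are pending under $\mathcal T'$ lie outside $\mathcal T\cup F$, and their lanes grow by one. In a lane with positive slack, each agent selects its home arc by (L2).

*Round $t+2$.* Pending lanes have at most $L-1$ chain arcs in $\mathbb U(t+1)$. So any complete lane outside $\mathcal T'$ has positive slack, and the core prices are unchanged. Pending lanes grow by one again. In lanes with positive slack all home arcs are now available, so no basis keeps a chain arc.

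Thus a lane that stays pending gains three chain arcs, and a newly pending lane gains two, as required. In all three rounds, the complete lanes of each agent are satisfied by the prices of $\mathcal T'$ or of $\mathcal T$. Hence there is no negative cycle. □

**Lemma 5.4 (Initialization)** *For some $t$, the set $\mathbb U(t)$ represents the state in which the tree is $\mathcal T_{\rm init}$ and the trigger is about to expire. No agent has a negative cycle among its columns up to round $t$.*

**PROOF.** We use the shifted costs, and we write $v_1,\dots,v_8$ for the trigger lane. The only negative arc is the chain arc of $v_2$. A cycle through it must contain the chain arcs of $v_3,\dots,v_8$, and these will not all be available to any agent.

*Round 1.* Agent $r$ selects its diagonal edge and keeps the artificial columns of all other rows. Any other agent $i$ maximizes
$$y_i+\sum_\kappa\min(M,c_{i\kappa}-y_i)$$
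over its dual variable $y_i$, where $\kappa$ ranges over its non-root tasks. If $c_1<c_2$ are its two smallest costs to such tasks, the maximizers form the interval $[c_1-M,c_2-M]$. The cheapest edge always enters the basis, also if it is the only one. If the row of $i$ precedes the row of its cheapest task, the lexicographic rule selects $y_i=c_2-M$. If the second cheapest edge is unique, exactly the two cheapest edges then enter.

Every max node other than $o$ is the tail of exactly one arc of $\mathbb B^0$, and all remaining arcs of $\mathbb B^0$ have tail $o$. So every agent contributes its diagonal edge, and every max node other than $o$ and $v_2$ contributes exactly its arc of $\mathbb B^0$. Agent $v_2$ contributes its chain arc instead, since its agent row precedes the task row of $v_1$. Let $\mathbb B^1$ be $\mathbb B^0$ with the home arc of $v_2$ replaced by its chain arc. Then $\mathbb B^1\subseteq\mathbb U(1)\cup\mathbb P^{[o]}$.

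*Round 2.* Under the prices of $\mathbb B^1$, the only violated column is the chain arc of $v_3$, and all other nonbasic columns have positive slack. This arc is not available to agent $o$, which therefore computes $\mathbb B^1$.

Now consider agent $v_m$ with $m\ge4$. In its problem, $v_{m-1}$ is bounded above only by its home arc and its artificial column, so its price is $\min(M,o+\theta)$. The node $v_m$ has the same two bounds, and its chain arc has positive cost. So this chain arc is not tight. Hence $\mathbb U(2)$ contains $\mathbb B^1$ and no chain arc of $v_4,\dots,v_8$.

*Later rounds.* In round 3 every agent has all of $\mathbb B^1$. Its basis is $\mathbb B^1$, except that $v_3$, and possibly $v_4$, may use chain arcs. Thus $\mathbb U(3)$ is in normal form for $\mathcal T_{\rm init}$, with three or four chain arcs in the trigger lane and none in the other lanes outside the tree. By (L1) and (L2), only the trigger lane changes until it has all eight chain arcs. □

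**PROOF of Theorem 5.1.** By Lemmas 5.4, 5.3 and 4.3, no agent has a negative cycle among its columns until the timed run has passed period $w^h$. Each period takes $54$ rounds. Until then every assignment available to an agent has nonnegative cost, whereas the optimal cost is negative. □

### 5.3 Discussion: Nondegenerate Problems

The proof does not depend on how ties in the costs are broken. Replace the right-hand side of (1) by the vector $\hat b$ of Lemma 3.2, whose entries have $\mathcal O(N)$ bits. The result is a primal nondegenerate transportation problem whose feasible bases are the lex-feasible bases of the original problem. On it the agents follow the same long trajectory, however the rows are listed. For transportation problems with large supplies, therefore, no constraint order removes the exponential worst case.

## 6 Application to Periodic and Random Orders

Let $\tau(\sigma)$ be the largest completion time on the complete graph over all assignment problems listed in the order $\sigma$. For a divisor $\ell$ of $N$, let $\sigma_\ell$ be the word $(\mathsf A^\ell\mathsf T^\ell)^{N/\ell}$ with its last letter deleted.

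**Corollary 6.1 (Dependence on the Order)** *There are absolute constants $c,c'>0$ such that the following hold.*

*(i) If $\sigma$ starts with an agent row and has $k$ blocks, then $\tau(\sigma)\ge2^{ck-1}$.*

*(ii) For all but a vanishing fraction of the orders that start with an agent row, $\tau(\sigma)=2^{\Theta(N)}$.*

*(iii) For every divisor $\ell$ of $N$,*
$$
(\ell+1)^{cN/\ell-1}\le\tau(\sigma_\ell)\le(\ell+1)^{c'N/\ell}.
$$

**PROOF.** (i) The order contains $(\mathsf{AT})^{\lfloor k/2\rfloor}$, and $(\mathsf{AT})^{2s}$ contains $\mathsf A^s\mathsf T^s$. Apply Theorem 5.1 with $w=2$ and $h=\lfloor k/(16K^2)\rfloor$. The bound is trivial if $h=0$.

(ii) The number of runs in a uniformly random arrangement of the rows has mean $(1+o(1))N$ and variance $\mathcal O(N)$. At least half of all arrangements start with an agent row. So almost all of these have at least $N/2$ blocks, and (i) applies. The upper bound follows from Theorem 3.1 and $W\le2^{2N}$.

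(iii) We have $W\le(\ell+1)^{2N/\ell}$ and $N+1\le(\ell+1)^{N/\ell}$, so Theorem 3.1 gives the upper bound. For $\ell<4K$, the lower bound follows from (i) after decreasing $c$. For $\ell\ge4K$, take $w=\lfloor\sqrt{\ell/K}\rfloor$ and $h=\lfloor(N/\ell-1)/K\rfloor$. Then $w\ge(\ell+1)^\gamma$ for an absolute constant $\gamma\in(0,1/2]$, and $h\ge N/(K\ell)-2$. Theorem 5.1 gives $\tau(\sigma_\ell)\ge w^h\ge(\ell+1)^{\gamma N/(K\ell)-1}$, which is again trivial if $h=0$. □

Among the periodic orders, the worst case is thus polynomial exactly when $N/\ell$ stays bounded. The instances that need $2^{\Omega(N)}$ rounds under $\sigma_1$ are solved in $\mathcal O(N^4\log N)$ rounds under $\sigma_N$, by the same agents on the same network.

## 7 Conclusions

We have shown that the order of the constraints, which the Distributed Simplex algorithm uses only to break ties, governs its worst-case complexity on assignment problems. For periodic orders on the complete graph we have determined this complexity up to constants in the exponent. Listing all agents first guarantees a completion time that is polynomial in $N$ and linear in the flooding time. Almost every order that starts with an agent admits exponential instances, even when all agents communicate directly. Our instances are sparse and the constants in the lower bound are large. The results concern the worst case and do not decide the average-case conjecture of [4].
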